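# Can a sharing rule make the grand coalition form? Random baselines, arrival, and the cost of delay among patient players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Heitzig's (2026) process of nested binding agreements, utility is transferable and the grand coalition is efficient, but it is left open whether patient players form it. We show that an arbitrarily small change in the sharing rule makes them do so. In each period, with some fixed positive probability, the surplus of the grand agreement is measured against a randomly drawn baseline instead of the current state.

Assume that each player's favourite moves are realised with probability bounded away from zero. Then, for any number $n$ of players, any externalities, and a discount factor $\delta$ close enough to one, the grand coalition forms almost surely and lasts, and the welfare loss is $O((1-\delta)^{1/(n+2)})$. If ending the grand agreement takes unanimity, this holds in every equilibrium, however it depends on history. If any single player may end it and restore the previous state, it holds in every stationary equilibrium. Under Heitzig's unilateral rule it holds subject to a criterion that excludes self-fulfilling runs. Equilibria of each kind exist when ties may be broken at random. Using continuation values as the baseline improves the exponent to $1/3$.

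The same loss bounds hold for public equilibria with sincere voting in any dynamic game with bounded transferable payoffs, once a secret ballot on binding efficient drafts is added. In that setting both exponents are exact, and no rule fixed independently of the equilibrium has a better worst-case exponent than a uniform lottery.

## 1 Introduction

### 1.1 The question

Suppose that utility is transferable, full cooperation maximises total payoff, and negotiation is fast. The Coasean expectation is that the players end up cooperating fully. Heitzig (2026) examines this expectation in a process where agreements are signed, nested and terminated in real time. He separates *persistence*, the claim that a grand coalition once formed is kept, from *arrival*, the claim that it is formed. He proves the first, leaves the second open for patient players, and traces the difficulty to the way surplus is divided.

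We ask whether some sharing rule delivers arrival for all payoff structures. The answer is yes, and only the terms of the grand agreement need to change. Nobody is forced to sign, smaller coalitions remain free to form and to block, and whoever administers the rule need not know the discount factor or the equilibrium.

**Example 1.1 (The missing division).** Heitzig (2026, Section 6) studies a rotation among four states with payoffs $(0,0,112,128)$, $(120,120,0,0)$, $(0,0,120,120)$ and $(0,0,-8,8)$. The grand coalition is worth $256$. Very patient players value the rotation at about its mean, $(30,30,56,64)$. Equal sharing of the surplus over the current state offers them, in turn,
$$(4,4,116,132),\quad(124,124,4,4),\quad(4,4,124,124),\quad(64,64,56,72).$$
None of these strictly beats the mean for all four players. Their average, $(49,49,75,83)$, does. It shares the surplus against a mixture of states, and it is never on offer.

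The right mixture depends on the equilibrium. We therefore draw it at random.

### 1.2 Related models

*Real-time coalition formation.* The framework is that of Konishi and Ray (2003), with the hierarchies of Heitzig and Kornek (2018). Two efficiency theorems are closest to ours. Gomes (2005) allows externalities and, when the grand coalition is efficient and contracts bind, obtains limit efficiency for Markov equilibria. Hyndman and Ray (2007) allow history dependence, subject to a benignness requirement, and obtain long-run efficiency for games without externalities. We know of no earlier theorem of this kind that allows both general externalities and general history dependence. Without long-term contracts, inefficiency can persist even in Markov equilibrium (Gomes and Jehiel 2005).

*Far-sighted sharing.* Heitzig (2026, Section 7) lets every agreement share long-term surplus. He obtains arrival for stationary processes under unanimous termination, provided the resulting transfers do not grow too fast as $\delta\to1$. His threshold for $1-\delta$ is exponentially small in the number of states. Our far-sighted rule is his, applied to the grand agreement alone, and his argument already covers its stationary, unanimous case when all positive transition probabilities are bounded below. Our Lemma 5.1 is a quantitative version of his objection lemma.

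*Random proposals.* Wilson (2001) and Compte and Jehiel (2010) study bargaining over exogenous random proposals with fixed disagreement payoffs. Here disagreement is itself a dynamic game, whose play may react to every rejected proposal. Reactions that reward a rejector underlie the folk theorems of multilateral bargaining (Sutton 1986, reporting an argument of Shaked; Chatterjee et al. 1993).

*Tools.* Bounding the total variance of continuation values is a known technique in repeated games; see Sugaya and Wolitzky (2023). Our lower bound uses an inequality that Paterson et al. (2009) devised for the overhang of a stack of blocks.

### 1.3 The story in outline

*Good drafts can be refused.* While play is inefficient, a lottery sometimes produces a draft that everybody prefers to what they expected at the start of the period. This does not settle the matter. A smaller coalition may have a still better move, or the equilibrium may promise somebody a reward for refusing.

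*Every refusal moves expectations.* In both cases the objector expects something better than the draft. Since she gets her way with positive probability, her evaluation must sometimes jump upwards on the equilibrium path.

*Expectations cannot keep moving.* The evaluations of patient players are bounded and nearly a martingale, so they have a limited total variance to spend. A lasting inefficiency would generate more good drafts than this budget can fend off. The argument uses neither stationarity nor the size of the state space.

*The budget can be exhausted.* In a simple repeated game, the players can dodge the drafts by shifting the promised division slightly whenever a draft comes near it. This sustains a loss of the same order as our upper bound.

### 1.4 A map of the results

Grand agreements carry one of three exit clauses: unanimous exit (U), unilateral exit that restores the previous state (S), or Heitzig's unilateral chain rule (C). Results on nested agreements assume a probability floor on favourite moves.

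| Result | Statement | Setting | Equilibria |
|---|---|---|---|
| Thm 5.2 | loss bound; arrival for large $\delta$ | nested, (U) | all |
| | | nested, (S) | stationary |
| | | nested, (C) | firm (Criterion 4.1) |
| Thm A.1 | existence for every $\delta$ | nested, any clause | stationary and firm |
| Thm 5.3 | the same loss bound | any game, secret ballot | public, sincere |
| Thm 6.2 | both exponents are exact | one game, secret ballot | public, sincere |
| Prop 6.3 | three variants of the ballot fail | the same game | history-dependent |

## 2 The model

### 2.1 States and moves

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *state* $x$ is a family of subsets of $N$, called *agreements*, each with at least two members and any two nested or disjoint. Its maximal agreements and the remaining singletons form a partition $P(x)$. A state is *grand* if it contains $N$. For non-grand $x$ put $g_x=x\cup\{N\}$.

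A *move* $m$ has a target state $\tau(m)$ and a non-empty *relevant set* $R(m)$ of players who must consent.

- A *merge* adds the union $K$ of two or more blocks of $P(x)$, and $R(m)=K$. The merge with $K=N$ is *merge-all*, written $m_0$.
- A *termination* removes an agreement $K$ and all agreements containing it. If termination is *unanimous*, $R(m)$ is the block of $P(x)$ containing $K$. If it is *unilateral*, there is one such move for each $i\in K$, with $R(m)=\{i\}$.
- The *stay* $s^i$ has target $x$ and $R(s^i)=\{i\}$.

A move with relevant set $\{i\}$ is an *own move* of $i$. We consider three exit clauses.

- **(U)** At grand states termination is unanimous.
- **(S)** At $g_x$ any single player may terminate $N$, which restores $x$. Inner agreements can be terminated only afterwards. We call this *snapback*.
- **(C)** Termination is unilateral at all states.

Under (U) and (S), either consent rule may apply at non-grand states. Heitzig's two variants are unanimity everywhere and (C).

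Two facts follow from the definitions. At a non-grand state, $m_0$ is the only move with relevant set $N$. Under (C), a termination by $i$ at $g_x$ has the same target as an own move of $i$ at $x$; this is Heitzig's *shadow lemma*.

### 2.2 Payoffs

A non-grand state $x$ pays $\pi(x)\in\mathbb R^N$ per period. These vectors may reflect any externalities and any way of sharing within smaller coalitions. The grand coalition produces $V^*$ per period and can divide it freely. For $y\in\mathbb R^N$ define the *loss*
$$L(y)=V^*-\sum_i y_i .$$

**Assumption 2.1 (Efficiency).** $\gamma:=\min_x L(\pi(x))>0$, the minimum being over non-grand states.

Fix weights $w_i>0$ with sum one and minimum $w_{\min}$. Sharing the surplus against a *baseline* $y$ gives the division
$$\varphi(y)=y+L(y)\,w .$$
Heitzig's myopic Nash rule pays $\varphi(\pi(x))$ at $g_x$.

Let $Y$ be the convex hull of the vectors $\pi(x)$, and put $H=\varphi(Y)$. Thus $H$ consists of the mixtures of the myopic divisions. Let $\mathcal K$ be the convex hull of $Y\cup H$, and $D$ its Euclidean diameter. The map $\varphi$ is affine and fixes $H$, so $\varphi(\mathcal K)=H$. For $y\in\mathcal K$ we have $0\le w_{\min}L(y)\le|\varphi(y)-y|\le D$. Hence the normalised loss satisfies
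$$\lambda(y):=w_{\min}L(y)/D\in[0,1]. \tag{1}$$

### 2.3 Evaluations and equilibrium

In each period payoffs are received, a public signal $\omega$ is drawn, and one move is realised. At a non-grand state the signal includes a *draft* $z\in H$. If merge-all is realised, $z$ is paid from the next period on, for as long as the agreement stands.

A *history* $h$ records the initial state and all earlier signals and moves, including who made them. A *process* specifies measurably, at every history, the law of $\omega$ and a law $p=p(h,\omega)$ on the available moves. It is *stationary* if these depend on $h$ only through the current state and, at a grand state, the division in force.

The *evaluation* $\ell(h)\in\mathcal K$ is the expected discounted average of payoffs from $h$ on. If $\pi(h)$ is the current payoff and $h'$ the next history, then
$$\ell(h)=(1-\delta)\pi(h)+\delta\,\mathbb E[\ell(h')\mid h]. \tag{2}$$

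**Definition 2.2 (Two sharing rules).**

(a) Under *random baselines* with weight $\alpha\in(0,1]$, the draft at each non-grand history is uniform on $H$ with probability $\alpha$, and is the myopic division $\varphi(\pi(x))$ otherwise. Put $d=\dim H\le n-1$.

(b) Under *far-sighted baselines*, the draft at each non-grand history is $\varphi(\ell(h))$. Put $\alpha=1$ and $d=0$.

Fix $(h,\omega)$. Write $u(m)=\ell(h,\omega,m)$ for the value of a move, and $\bar u=\sum_m p(m)u(m)$ for the value of the negotiation as a whole. Add a symbol $*$ with $u(*)=\bar u$.

A *tie-breaking* $\theta$ gives each player a complete preorder $\succeq_i$ on the moves and $*$, such that $a\succeq_i b$ implies $u_i(a)\ge u_i(b)$. Given $\theta$:

- $m$ is *profitable* if $m\succeq_i *$ for all $i\in R(m)$;
- $m'$ *dominates* $m$ if $R(m')\subseteq R(m)$ and $m'\succ_i m$ for all $i\in R(m')$;
- $\mathcal C_\theta$ is the set of profitable undominated moves, and its $\succeq_i$-maximal elements are the *favourites* of $i$.

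Heitzig's convention is one tie-breaking. Among items of equal value it puts the stays first, the other moves next, and $*$ last.

**Definition 2.3 (Equilibrium).** Fix $\eta\in(0,1/n]$. A law on moves is *$\theta$-admissible* if

- **(E1)** it is carried by $\mathcal C_\theta$ and the stays, and
- **(E3$_\eta$)** when $\mathcal C_\theta\neq\emptyset$, each player's set of favourites has probability at least $\eta$.

A process is an *equilibrium* if every $p(h,\omega)$ is a mixture of laws, each admissible for some tie-breaking. At grand states under (S) we require Heitzig's convention, so that an indifferent player does not leave.

The labels are Heitzig's, and his axiom (E2) is not needed. We allow history dependence and other tie-breakings, and we add the floor $\eta$. A floor is what a random proposer provides, and Heitzig also uses one for large $\delta$. Without it a process could be slowed down at will, which has the same effect as making the players impatient.

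## 3 Preliminaries

**Lemma 3.1 (Good drafts occur).** Let $h$ be a non-grand history with $\lambda=\lambda(\ell(h))>0$. Under either sharing rule, with conditional probability at least $\alpha(\lambda/2)^d$ the draft satisfies
$$z_i\ge\ell_i(h)+\lambda D/2\qquad\text{for all } i. \tag{3}$$

*Proof.* The point $c=\varphi(\ell(h))\in H$ exceeds $\ell(h)$ by at least $\lambda D$ in each coordinate. This settles the far-sighted case. By convexity, $c+\frac\lambda2(H-c)$ is a subset of $H$, and its uniform measure is $(\lambda/2)^d$. Its points lie within $\lambda D/2$ of $c$, so they satisfy (3). ∎

**Lemma 3.2 (Variance budget).** Let $\ell_t,\pi_t$ be $\mathcal K$-valued random vectors adapted to a filtration, with $\ell_0$ deterministic. Write $\mathbb E_t$ for conditional expectation and $\lambda_t=\lambda(\ell_t)$. Suppose that for some $\beta>0$ and all $t$, almost surely,
$$\ell_t=(1-\delta)\pi_t+\delta\,\mathbb E_t\ell_{t+1},\qquad \mathbb E_t|\ell_{t+1}-\ell_t|^2\ge\beta D^2(\lambda_t/2)^{d+2}. \tag{4}$$
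Then
$$L(\ell_0)\le\frac{4D}{w_{\min}}\Big(\frac{1-\delta}{\beta}\Big)^{1/(d+3)}.$$

*Proof.* Assume $\lambda_0>0$. The drift $\mathbb E_t\ell_{t+1}-\ell_t=(1-\delta)(\mathbb E_t\ell_{t+1}-\pi_t)$ has length at most $(1-\delta)D$. Expanding a square therefore gives
$$\mathbb E_t|\ell_{t+1}-\ell_t|^2\le\mathbb E_t|\ell_{t+1}-\ell_0|^2-|\ell_t-\ell_0|^2+2(1-\delta)D^2 .$$
Summing, we obtain for every $M$
$$\sum_{t<M}\mathbb E|\ell_{t+1}-\ell_t|^2\le D^2\big(1+2M(1-\delta)\big). \tag{5}$$

Since $\lambda$ is affine, (1) and (4) give $\lambda_t\le(1-\delta)+\mathbb E_t\lambda_{t+1}$. Hence $\mathbb E\lambda_t\ge\lambda_0-t(1-\delta)$. Take $M=\lceil\lambda_0/(2(1-\delta))\rceil$, so that $\mathbb E\lambda_t\ge\lambda_0/2$ for all $t<M$. By (4) and Jensen's inequality, each term on the left of (5) is at least $\beta D^2(\lambda_0/4)^{d+2}$. Thus
$$\beta(\lambda_0/4)^{d+2}\le\frac1M+2(1-\delta)\le\frac{4(1-\delta)}{\lambda_0}.$$
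So $(\lambda_0/4)^{d+3}\le(1-\delta)/\beta$, which is the claim. ∎

## 4 Persistence: what a signature is worth

A draft is worth its face value only if the agreement is expected to last. The following criterion says that it lasts, unless somebody can do better than the draft on her own.

**Criterion 4.1 (Firmness).** An equilibrium is *firm* if, at every non-grand history and every signal, with draft $z$, one of the following holds.

(a) If signed, the agreement is almost surely never terminated. In particular $u(m_0)=z$.

(b) $p(m_0)=0$, and some player $i$ has an own move $m$ with $u_i(m)>z_i$.

**Proposition 4.2 (Firmness is automatic under two clauses).** Under (U) every equilibrium is firm. Under (S) every stationary equilibrium is firm.

*Proof.* Assume (U) and fix $z$. Let $a_i$ be the infimum of $\ell_i$ over the histories at which a grand agreement with division $z$ stands. At such a history every stay is worth at least $a_i$ to $i$. A realised termination $m$ has $R(m)=N$ and is undominated under some tie-breaking, so $u_i(m)\ge u_i(s^i)\ge a_i$.

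By (2), $a_i\ge(1-\delta)z_i+\delta a_i$, that is, $a_i\ge z_i$. The $z_i$ sum to $V^*$, so the evaluation has zero loss at all these histories. A termination would lead to a period with loss at least $\gamma$, so almost surely none occurs. This is (a).

Now assume (S) and stationarity. Let $v$ be the evaluation of $g_x$ with division $z$, and $q$ the probability of termination per period there. Equation (2) gives
$$v-\ell(x)=\frac{1-\delta}{1-\delta+\delta q}\,\big(z-\ell(x)\big). \tag{6}$$
If $z\ge\ell(x)$ coordinatewise, each termination is dominated by the terminator's stay, and (a) holds. Otherwise $z_i<\ell_i(x)$ for some $i$, and so $v_i<\ell_i(x)$. Then $s^i$ dominates $m_0$ at $x$ under every tie-breaking, and (b) holds. ∎

Under (C) we do not derive firmness. For stationary equilibria with his tie-breaking, Heitzig's persistence argument shows that signed agreements last. What firmness then adds is the absence of *runs*. In a run, a draft gives every player at least the value of her best own move, but goes unsigned and would be torn up if signed, because players expect one another to leave.

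## 5 Arrival: when it holds

### 5.1 Nested agreements

**Lemma 5.1 (Objections cost variance).** In a firm equilibrium, let $h$ be non-grand, and let the draft satisfy $z_i\ge\ell_i(h)+b$ for all $i$, where $b>0$. Then
$$\sum_m p(m)\,|u(m)-\ell(h)|^2\ge\eta b^2 .$$

*Proof.* If $\bar u_i\ge z_i$ for some $i$, Jensen's inequality bounds the sum below by $b^2$. So assume $\bar u_i<z_i$ for all $i$.

By firmness, some move $m_1$ has $u_i(m_1)\ge z_i$ for all $i\in R(m_1)$. It is merge-all in case (a) and the own move in case (b). This move is profitable under every tie-breaking.

Fix a tie-breaking $\theta$. Starting from $m_1$, pass to a dominating move for as long as there is one. Relevant sets can only shrink, and a member of the current relevant set strictly prefers every step taken so far. Hence no move recurs. The chain ends at an undominated $m_2$ with $R(m_2)\subseteq R(m_1)$ and $m_2\succeq_i m_1$ for all $i\in R(m_2)$. In particular $m_2\in\mathcal C_\theta$.

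Take $i\in R(m_2)$. Every favourite $m$ of $i$ satisfies
$$u_i(m)\ge u_i(m_2)\ge z_i\ge\ell_i(h)+b .$$
Any $\theta$-admissible law gives these moves probability at least $\eta$. The inequality thus holds for each admissible law, and so for their mixture $p$. ∎

**Theorem 5.2 (Arrival and efficiency).** Let Assumption 2.1 hold, and let baselines be random or far-sighted. Consider any firm equilibrium; this includes every equilibrium under (U) and every stationary equilibrium under (S). Put
$$\varepsilon=\frac{4D}{w_{\min}}\Big(\frac{1-\delta}{\alpha\eta}\Big)^{1/(d+3)} .$$
Then the following hold from every non-grand history $h$.

(a) The welfare loss satisfies $L(\ell(h))\le\varepsilon$.

(b) If $\varepsilon<\gamma$, then almost surely the grand coalition forms and is never dissolved. The number $T$ of periods before it forms satisfies
$$(1-\delta)\,\mathbb E_hT\le\frac{\varepsilon}{\gamma-\varepsilon}.$$

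*Proof.* (a) Let $\ell_t$ be the evaluation $t$ periods after $h$. At non-grand histories, equation (2) and Lemmas 3.1 and 5.1 give (4) with $\beta=\alpha\eta$. By firmness, an agreement signed along the path almost surely lasts. From then on $\lambda_t=0$, and (4) holds trivially. Apply Lemma 3.2.

(b) Each period before $T$ has loss at least $\gamma$. So (a) gives $\mathbb E[1-\delta^T]\le\varepsilon/\gamma$ from every non-grand history.

Mark each period independently with probability $1-\delta$. Then $\mathbb E[1-\delta^T]$ is the probability that some period before $T$ is marked. Applying the bound afresh after each mark shows that the probability of at least $k$ marks before $T$ is at most $(\varepsilon/\gamma)^k$. The expected number of such marks is $(1-\delta)\mathbb E_hT$, so summing over $k\ge1$ gives the inequality. In particular $T<\infty$ almost surely. Firmness gives persistence. ∎

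Arrival is therefore guaranteed as soon as
$$1-\delta<\alpha\eta\Big(\frac{\gamma\,w_{\min}}{4D}\Big)^{d+3}.$$
The number of states does not appear, and $\alpha$ may be as small as we like. Theorem A.1 shows that the statement is not vacuous under any of the three clauses.

### 5.2 Arbitrary protocols

The argument also works in a non-cooperative model, without the axioms. Take any discounted dynamic game whose per-period payoff vectors lie in a compact convex set $Y$ on which $L\ge0$. Its states, actions and bargaining protocol are unrestricted. Define $H$, $\mathcal K$ and $D>0$ from $Y$ as before.

The *mediated game* adds a ballot at the end of each period. A draft $z$ is published, the players vote in secret, and only the result is announced. If all vote yes, $z$ is paid in every later period. Otherwise the game goes on. Public random signals are observed before each period's play, and again between the draft and the ballot.

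A *sincere equilibrium* is a perfect public equilibrium in which $i$ votes yes if $z_i>c_i$ and no if $z_i<c_i$, where $c$ is the continuation value should the draft fail. Definition 2.2 applies with $h$ the public history at the start of the period. Any element of $H$ may take the place of the myopic division.

**Theorem 5.3 (Efficiency under any protocol).** In a mediated game with random or far-sighted baselines, every sincere equilibrium has loss at most
$$\frac{4D}{w_{\min}}\Big(\frac{1-\delta}{\alpha}\Big)^{1/(d+3)}$$
at the start of every period. If this is less than $\min_YL$, a draft is adopted almost surely.

*Proof.* Let $\ell_t$ be the continuation value at the start of period $t$, and $\pi_t$ the conditional expectation of that period's payoff. If the draft passes, $\ell_{t+1}=z$. If it fails, some $i$ voted no, and so $\ell_{t+1,i}=c_i\ge z_i$. Either way, a draft satisfying (3) forces $|\ell_{t+1}-\ell_t|\ge\lambda_tD/2$.

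Lemma 3.1 now gives (4) with $\beta=\alpha$, and after adoption $\lambda_t=0$. Apply Lemma 3.2. The last claim follows as in Theorem 5.2(b). ∎

## 6 The cost of delay: how large it can be

### 6.1 The exponents are exact

In the *prize game*, each player in each period names a player or abstains. If all name the same player, she receives $1$ and the others $0$. Otherwise everybody receives $0$. Actions are public and $V^*=1$, so $H$ is the unit simplex. Theorem 5.3 gives the exponent $1/(n+2)$ for random baselines and $1/3$ for far-sighted ones.

Call a draft rule *blind* if it prescribes the law of the draft, a vector with sum one, as a function of the public history. It may be tailored to the game and to $\delta$, and it may learn from play, but it is fixed before the equilibrium is chosen. The uniform lottery is blind.

The next lemma is a form of the mass-movement bound of Paterson et al. (2009); see also Florescu, Peres and Rácz (2018). We include their argument in the case we need.

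**Lemma 6.1 (Pushing an unseen walker).** Fix integers $v_1,\dots,v_\nu$. A walker starts at $0$. At step $r$, if she is at $v_r$, she moves by an independent fair sign; otherwise she stays. Her final position $j$ satisfies $\mathbb Ej^2\le(2\nu^2)^{1/3}$.

*Proof.* Let $m_r$ be the probability that she moves at step $r$. Then $Q:=\mathbb Ej^2=\sum_rm_r$.

For a law $\mu$ on $\mathbb Z$ put $S(\mu)=\sum_{a,b}|a-b|\mu(a)\mu(b)$. Step $r$ replaces the current law $\mu$ by $\mu+m_r\rho$, where $\rho$ has mass $\frac12$ at each of $v_r\pm1$ and mass $-1$ at $v_r$. For an integer $b$, the sum $\sum_a|a-b|\rho(a)$ is $1$ if $b=v_r$ and $0$ otherwise. So $S$ grows by $2m_r\mu(v_r)-m_r^2=m_r^2$.

With $j'$ an independent copy of $j$, it follows that $\sum_rm_r^2=\mathbb E|j-j'|\le\sqrt{2Q}$. By Cauchy–Schwarz, $Q^2\le\nu\sqrt{2Q}$. ∎

**Theorem 6.2 (Lower bounds).** Let $n\ge2$, and let $\delta$ exceed a threshold that depends only on $n$. In the mediated prize game:

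(a) every blind rule has a sincere equilibrium with loss at least $(1-\delta)^{1/(n+2)}/(32n^2)$;

(b) far-sighted baselines have a sincere equilibrium with loss at least $(1-\delta)^{1/3}/(32n^2)$.

*Proof.* We begin with (a).

*Step 1 (a grid of promises).* Put
$$J=\lceil(1-\delta)^{-1/(n+2)}\rceil,\qquad a=\frac1{nJ},\qquad\kappa=\frac a{2n},\qquad M=\Big\lfloor\frac\kappa{1-\delta}\Big\rfloor .$$
For $k=(k_3,\dots,k_n)\in\{0,\dots,J-1\}^{n-2}$ and an integer $j$ with $|j|\le J$, let
$$\sigma(j,k)=\big(\tfrac s2+aj,\ \tfrac s2-aj,\ ak_3,\dots,ak_n\big),\qquad s=1-a\sum_{i\ge3}k_i .$$
These points lie in the simplex. They form $J^{n-2}$ lines, indexed by $k$, and any two of them differ by at least $a$ in some coordinate.

Say that a draft $z$ *threatens* $\sigma$ if $z_i\ge\sigma_i-\kappa$ for all $i$. Both vectors sum to one, so then also
$$z_i\le\sigma_i+(n-1)\kappa\qquad\text{for all } i. \tag{7}$$
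Two points threatened by one draft differ by at most $n\kappa<a$ in every coordinate. So a draft threatens at most one grid point.

*Step 2 (strategies).* Fix a line $k$ and a *key* $\xi\in\{\pm1\}^M$. Play starts in a waiting phase in which all abstain. Set $j_0=0$ and write $\sigma_t=\sigma(j_t,k)$. After the draft $z_t$ is published, the public signal supplies a fair sign $\zeta_t$. If $z_t$ threatens $\sigma_t$, put $j_{t+1}=j_t+\xi_t\zeta_t$. Otherwise put $j_{t+1}=j_t$.

Waiting ends at the first time $U$ at which $U=M$ or $|j_U|=J$. A public lottery with probabilities $\sigma_U$ then picks a *winner*, whom everybody names for ever. If a single player fails to abstain during the waiting phase, some other player becomes the winner at once. After a joint deviation, player 1 does.

Each player votes yes exactly when the draft strictly exceeds her value from this play with all drafts failing.

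*Step 3 (equilibrium).* Suppose all drafts fail. The value at the start of period $t\le U$ is then $\ell_t=\mathbb E_t[\delta^{U-t}\sigma_U]$. The sequence $\sigma_t$ is a martingale and $1-\delta^M\le\kappa$, so
$$\ell_{t,i}\ge\sigma_{t,i}-\kappa\qquad\text{for all } i. \tag{8}$$

We check that all drafts do fail. If $z_t$ does not threaten $\sigma_t$, then $\sigma_{t+1}=\sigma_t$, and (8) gives $z_{t,i}<\ell_{t+1,i}$ for some $i$. If it does, let $i\in\{1,2\}$ be the player whom the step favours. By (7) and (8),
$$\ell_{t+1,i}\ge\sigma_{t,i}+a-\kappa>z_{t,i}.$$
Once there is a winner, the continuation values sum to one, so no draft strictly improves on all of them.

Votes affect the future only through adoption, so these sincere votes are optimal. A player who deviates while waiting gets zero in that period and for ever after. Naming the winner is a static equilibrium, and departures from it do not affect future payoffs. By the one-shot deviation principle we have a sincere equilibrium. Its loss is
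$$1-\mathbb E\delta^U\ge\mathbb P(U=M)\,(1-\delta^M). \tag{9}$$

*Step 4 (choosing the line and the key).* Run the blind rule for $M$ periods in which all abstain and all drafts fail. The law of this run does not depend on $(k,\xi)$, and each of our equilibria agrees with it until time $U$.

Draw $k$ and $\xi$ uniformly, independently of each other and of the run. Given the run and $k$, the signs $\xi_t\zeta_t$ are independent and fair. Let $\nu_k$ count the drafts that threaten a point $\sigma(j,k)$ with $|j|<J$. Lemma 6.1 and Chebyshev's inequality bound the conditional probability of $U<M$ by $(2\nu_k^2)^{1/3}/J^2$.

By Step 1, $\sum_k\nu_k\le M\le J^{n+1}/(2n^2)$. So the mean of $\nu_k$ over the lines is at most $J^3/4$. By concavity, the overall probability of $U<M$ is at most $\frac12$. Hence some fixed $(k,\xi)$ has $\mathbb P(U=M)\ge\frac12$.

Finally, $\kappa\ge(1-\delta)^{1/(n+2)}/(4n^2)$, and $\delta^{M+1}\le e^{-\kappa}\le1-\kappa/2$. For $\delta$ close to one we therefore have
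$$1-\delta^M\ge\kappa/2-(1-\delta)\ge\kappa/4 .$$
By (9) the loss is at least $\kappa/8$, which proves (a).

For (b), take $J=\lceil(1-\delta)^{-1/3}\rceil$, define $a$, $\kappa$ and $M$ from $J$ as before, and fix any line. Let $j_t$ take a fair step in every waiting period. Then (8) still holds. The far-sighted draft $\varphi(\ell_t)\ge\ell_t$ therefore threatens $\sigma_t$ in every waiting period, and Step 3 applies. Moreover $\mathbb P(U<M)\le M/J^2\le\frac12$. The loss is again at least $\kappa/8$, now with $\kappa\ge(1-\delta)^{1/3}/(4n^2)$. ∎

### 6.2 Three variants that fail

**Proposition 6.3.** Let $\delta>1-\frac1{2n}$, and let drafts lie in the simplex. The mediated prize game has an equilibrium with loss $\frac12$ after any one of the following changes.

(i) The draft is chosen by a player, who may also pass.

(ii) Votes are cast openly, in the order $1,\dots,n$.

(iii) Any single player may end an adopted agreement after any period, whereupon the game resumes.

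*Proof.* We use the familiar device of rewarding a rejector. On the path, a public lottery in each period makes everybody abstain with probability $\frac12$, and otherwise makes everybody name a uniformly drawn player. This is worth $\frac1{2n}$ to each. Off the path there may be a permanent winner, as in Step 2, who votes against all drafts.

In (i), the proposer passes. If she tables a draft and it fails, another player becomes the winner. That player votes no, so the proposer would get zero.

In (ii), player 1 votes no. If she votes yes and the draft fails, player $n$ becomes the winner. Player $n$ then votes no, so player 1 would get zero.

In (iii), player $n$ ends any adopted agreement at the first opportunity, and she is the winner after any termination. Adoption is worth at most $1-\delta<\frac1{2n}$ to player 1, who therefore votes no. ∎

## 7 Discussion

**What each hypothesis does.** Exogenous drafts put good offers on the equilibrium path, where a strategic proposer could be deterred from making them. The floor $\eta$, or the secret ballot, ensures that a reward promised to an objector is sometimes collected. Firmness makes a draft worth its face value. Proposition 6.3 removes these three features in turn from the ballot setting. Its third part shows that free exit and unrestricted history dependence cannot be combined there.

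**What has been changed.** A random draft need not improve on the current period's payoffs, so our rules lie outside the class of myopic rules in Heitzig (2026). The patience required grows as $\alpha\to0$, and we make no arrival claim for $\alpha=0$. Snapback is also a change, but it leaves exit free. With unilateral termination elsewhere, a player who wants to undo an inner agreement simply needs two moves instead of one.

**The value of knowing the equilibrium.** With many players the exponent $1/(n+2)$ is poor. By Theorem 6.2, no blind rule improves it in general, however cleverly it adapts to observed play. A mediator who knows the continuation values obtains $1/3$ for every $n$. These lower bounds concern mediated games, and we have not shown that they are attained by nested agreements.

**Open problems.**

1. Decide whether runs can prevent arrival under (C) when baselines are random.
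2. Find the exact rate for stationary equilibria.
3. Describe the divisions of $V^*$ that can arise as $\delta\to1$.

## Appendix A. Existence of equilibrium

Besides Kakutani's theorem we use two standard facts.

- A correspondence with closed graph and non-empty values in a compact Euclidean set has a Borel selection (Kuratowski and Ryll-Nardzewski 1965).
- Let $F(\omega,\ell)$, for $\omega\in[0,1]$, have non-empty closed values in a fixed compact Euclidean set, have a Borel graph, and be upper hemicontinuous in $\ell$. Then the set $\int F\,d\omega$ of integrals of its selections is non-empty, convex and compact, and is upper hemicontinuous in $\ell$ (Aumann 1965).

**Theorem A.1 (Existence).** Let Assumption 2.1 hold. For every $\delta\in(0,1)$, every $\eta\le1/n$, either sharing rule and each exit clause, there is a firm stationary equilibrium in the sense of Definition 2.3.

*Proof.* *Step 1 (one negotiation).* Given values $u$ for the moves and a value $b$ for $*$, let $A(u,b)$ be the convex hull of the laws that are admissible for some tie-breaking.

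There are finitely many profiles of preorders. Each is a tie-breaking on a closed set of pairs $(u,b)$, and its admissible laws form a fixed polytope. This polytope is non-empty: give weight $1/n$ to a favourite of each player, or stay if $\mathcal C_\theta=\emptyset$. So $A$ has a closed graph and non-empty convex values. By Kakutani's theorem,
$$B(u)=\Big\{p:\ p\in A\Big(u,\sum_mp(m)u(m)\Big)\Big\}$$
is non-empty. It also has a closed graph.

*Step 2 (non-grand states).* Let $\ell$ assign a candidate value in $\mathcal K$ to each non-grand state. Let $\omega$ be uniform on $[0,1]$. Under either sharing rule, the draft at $x$ can be written as a function $z$ that is Borel in $\omega$ and continuous in $\ell$.

Provisionally set $u(m_0)=z$, and $u(m)=\ell(\tau(m))$ for all other moves. Put
$$F_x(\omega,\ell)=\Big\{\sum_mp(m)u(m):p\in B(u)\Big\}.$$
By Aumann's theorem, Kakutani's theorem applies to the correspondence with components $(1-\delta)\pi(x)+\delta\int F_x(\omega,\ell)\,d\omega$. Take a fixed point $\ell$, and Borel laws $p(x,\omega)\in B(u)$ that generate it. Note that $L(\ell(x))>0$ for all non-grand $x$.

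*Step 3 (safe agreements).* Call $(g_x,z)$ *safe* in the following cases:

- under (U), always;
- under (S), if $z\ge\ell(x)$;
- under (C), if no player $i$ has an own move at $x$ worth more than $z_i$.

At a safe pair let the process stay, so that its value is $z$. With Heitzig's convention, every termination is then dominated by a stay. Under (U) this holds because the target's evaluation has positive loss. Under (S) it holds by definition, and under (C) by the shadow lemma. The stays are profitable and undominated, so staying is admissible. The provisional value of $m_0$ was correct, and Criterion 4.1(a) holds.

*Step 4 (unsafe agreements).* At an unsafe pair, some player $i$ has an own move at $x$ worth more than $z_i$. So $m_0$ was dominated in Step 2 and received probability zero, which gives Criterion 4.1(b). We now define behaviour at $(g_x,z)$, with value $v$, such that
$$\text{some player } j \text{ has an own move at } x \text{ worth at least } v_j. \tag{10}$$

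Under (S), select each player with probability $1/n$. She terminates if $z_i<\ell_i(x)$ and stays otherwise. By (6), her move is profitable, undominated and one of her favourites under Heitzig's convention. Equation (6) also gives (10), for the stay of any player who terminates.

Under (C), equation (2) determines $v$ as a continuous function of $z$ and of the law $p$ used at $(g_x,z)$. Kakutani's theorem gives $p\in A(u,\bar u)$, where the stays have value $v$, and $p$ can be chosen Borel in $z$. If $p$ never terminates, then $v=z$, and (10) holds because the pair is unsafe. Otherwise some termination by a player $j$ is undominated, and so is worth at least $v_j$ to her. The shadow lemma then gives (10).

Now replace the provisional value $u(m_0)=z$ at $x$ by $v$. In each tie-breaking, reinsert $m_0$ at its new value, strictly below everything of equal value. By (10) it is still dominated. It dominates no other move, being the only one with relevant set $N$. Since $p(m_0)=0$, the value $\bar u$, the sets $\mathcal C_\theta$ and the favourites are all unchanged. So the laws of Step 2 still satisfy Definition 2.3.

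The values constructed are bounded and satisfy (2), so they are the evaluations of the process. ∎

## References

Aumann RJ (1965) Integrals of set-valued functions. *J Math Anal Appl* 12:1–12.

Chatterjee K, Dutta B, Ray D, Sengupta K (1993) A noncooperative theory of coalitional bargaining. *Rev Econ Stud* 60:463–477.

Compte O, Jehiel P (2010) Bargaining and majority rules: a collective search perspective. *J Polit Econ* 118:189–221.

Florescu L, Peres Y, Rácz MZ (2018) Optimal control for diffusions on graphs. *SIAM J Discrete Math* 32:2941–2972.

Gomes A (2005) Multilateral contracting with externalities. *Econometrica* 73:1329–1350.

Gomes A, Jehiel P (2005) Dynamic processes of social and economic interactions: on the persistence of inefficiencies. *J Polit Econ* 113:626–667.

Heitzig J (2026) Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766.

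Heitzig J, Kornek U (2018) Bottom-up linking of carbon markets under far-sighted cap coordination and reversibility. *Nat Clim Change* 8:204–209.

Hyndman K, Ray D (2007) Coalition formation with binding agreements. *Rev Econ Stud* 74:1125–1147.

Konishi H, Ray D (2003) Coalition formation as a dynamic process. *J Econ Theory* 110:1–41.

Kuratowski K, Ryll-Nardzewski C (1965) A general theorem on selectors. *Bull Acad Polon Sci* 13:397–403.

Paterson M, Peres Y, Thorup M, Winkler P, Zwick U (2009) Maximum overhang. *Amer Math Monthly* 116:763–787.

Sugaya T, Wolitzky A (2023) Monitoring versus discounting in repeated games. *Econometrica* 91:1727–1761.

Sutton J (1986) Non-cooperative bargaining theory: an introduction. *Rev Econ Stud* 53:709–724.

Wilson CA (2001) Mediation and the Nash bargaining solution. *Rev Econ Design* 6:353–370.
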